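\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\def\P{\mathbb{P}}
\def\E{\operatorname{E}}
\def\KL{\operatorname{KL}}
\def\R{\mathbb{R}}
\def\B{\mathcal{B}}
\def\K{\mathcal{K}}
\def\I{\mathcal{I}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\def\tth{\tilde\theta}
\def\teta{\tilde\eta}

\title{Sharp Uniform Consistency of Maximum Likelihood\\ in Block Models with Continuous Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{LWX} proved that the maximum likelihood estimator (MLE) in a stochastic block model with continuous labels is uniformly consistent when the average degree $D$ exceeds $n^{4/5}$ by a logarithmic factor. They asked whether a polylogarithmic degree is enough. We show that $D/\log n\to\infty$ is enough for every smooth identifiable kernel on a label space of positive reach, such as a convex set or a sphere. The likelihood need not be concave, and no discretization is needed. The uniform error is $O_p(\sqrt{\log n/D})$. For interior labels we find its exact leading constant and prove that no estimator has a smaller one in the local minimax sense. The same lower bound rules out uniform consistency when $D=O(\log n)$. When $D\sim a\log n$ and the identification condition holds within the parameter space, we identify the limit of the uniform error of the MLE for all but countably many $a>0$. These results on the MLE come from one fact: simultaneously for all nodes, the joint MLE nearly maximizes the likelihood that the node would have if all other parameters were known.
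\end{abstract}

\tableofcontents

\section{Introduction}

In the stochastic block model (SBM) every node has a hidden label, and the labels of two nodes determine the law of their connection. Recovery of all labels is well understood when they take finitely many values. \citet{BC} and \citet{ZLZ} showed that likelihood methods succeed when the average degree $D$ grows faster than $\log n$, and \citet{AS} found the exact threshold.

\citet{LWX} studied continuous labels and a general kernel. With $\mu=D/n$, they bounded the uniform error of the MLE by $O_p(n^{-1/8}\mu^{-5/8}\log n)$, which tends to zero if $D\gg n^{4/5}(\log n)^{8/5}$. For the MLE restricted to a grid they obtained $O_p(D^{-1/6}(\log n)^{4/3})$. They asked whether the unrestricted MLE is uniformly consistent at polylogarithmic degree, and they suspected that it overfits.

Later results on the uniform error use special structure. The closest concern inner product models whose log likelihood is concave in the linear predictor. \citet{Li} obtained the rate $n^{-1/2+\eps}$ for the MLE in dense networks and extended their theory to degrees of order $n^{\eps}$. \citet{TSH} obtained $n^{-1/2}\log n$ in dense networks without an eigengap condition. In pairwise comparison models, whose likelihood is concave in all the parameters, logarithmic or nearly logarithmic degree is known to suffice \citep{CFMW,HXC}. Entrywise bounds are also available for spectral estimators and their refinements, in random dot product graphs \citep{Xie} and in distance models \citep{CCZ}. \citet{GIV} and \citet{YL} proved minimax lower bounds, up to constants, in particular latent position models.

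We treat the global MLE for a general kernel, down to logarithmic degree. We know of no earlier result of this kind, nor of one that gives the exact constant of the uniform error in the latent space models above.

Several of our tools are borrowed. Leave-one-out analysis is standard for entrywise bounds \citep{CFMW,MWCC}. Carrying a self-improving estimate along a fine grid is the continuity argument used for local laws of random matrices \citep[see][]{BGK}. Comparison with an estimator that knows all other labels is central in \citet{AS}. Hypercube priors were used for exact sup-norm constants by \citet{Kor}. The inequality that bounds the error of a node by the errors of its neighbours goes back, in this model, to \citet{LWX}. What we add is a global stability inequality for the nonconcave likelihood, which lets these tools act on exact global maximizers, and a locality argument for the degrees at which stability fails at some nodes.

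\subsection{Outline}

Sections \ref{s:model} and \ref{s:not} give the model and the notation. Section \ref{s:ex} states the rate in three familiar models, and Section \ref{s:gen} states the general result. Section \ref{s:const} gives the exact constant and the lower bound. Section \ref{s:crit} treats $D\sim a\log n$. All proofs are in Section \ref{s:proof}.

\subsection{Model description}\label{s:model}

We observe independent variables $Y_{ij}$, $1\le i<j\le n$, with values in a fixed finite set $\mathcal S$. The value $0\in\mathcal S$ means that $i$ and $j$ are not connected. Node $i$ has a label $\eta_i\in\R^d$, and there is a common parameter $\rho\in\R^{d_0}$, also written $\eta_0$. With $\theta=(\eta_0,\dots,\eta_n)$, the law of $Y_{ij}$ is
\begin{equation}\label{model}
p_{ij}(y;\theta)=\mu f_{ij}(y;\eta_i,\eta_j,\rho)\quad(y\ne0),\qquad
p_{ij}(0;\theta)=1-\sum_{y\neq0}p_{ij}(y;\theta).
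\end{equation}
Here $\mu=\mu_n\in(0,1]$, and we put $D=n\mu$. The kernels $f_{ij}$ are known. \citet{LWX} take them all equal; letting them depend on the pair allows for covariates.

The true parameter $\theta^*$ lies in a product of compact sets $\Theta=\prod_{i=0}^n\B_i$. An MLE is a maximizer over $\Theta$ of
\[
\ell(\theta)=\sum_{i<j}\log p_{ij}(Y_{ij};\theta).
\]
If $\mu$ is unknown, it may be replaced in $\ell$ by any estimator $\bar\mu$ with $|\bar\mu/\mu-1|\le Cn^{-1/2}$ with probability $1-O(n^{-2})$. By Bernstein's inequality, the observed edge density qualifies if its mean is $\mu$ and $D\ge a\log n$ for a fixed $a>0$.

Two parameters are \emph{equivalent} if they give the same law. A symmetry of the model, such as a translation, may move labels out of $\B_i$. We therefore fix compact sets $\B_i'\supseteq\B_i$, possibly equal to $\B_i$, and put $\Theta'=\prod_i\B_i'$. A \emph{version} of $\theta$ is a point of $\Theta'$ equivalent to $\theta$. We assume that $\B'_0\subseteq\K_0$ and $\B_i'\subseteq\K$ for $i\ge1$, where $\K_0$ and $\K$ are fixed compact convex sets.

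\subsection{Notations}\label{s:not}

We write $|\cdot|$ for the Euclidean norm. For a difference $\Delta$ of two parameters,
\[
\|\Delta\|^2=n|\Delta_0|^2+\sum_{i=1}^n|\Delta_i|^2,\qquad
\|\Delta\|_\infty=\max_{0\le i\le n}|\Delta_i|.
\]
A version is \emph{aligned} if it is closest to $\theta^*$ in $\|\cdot\|$ among all versions. Throughout, $\hat\theta$ is any aligned version of any MLE.

We regard $f_{ij}(\theta)=f_{ij}(\eta_i,\eta_j,\rho)$ as a vector indexed by $y\neq0$. We set $Y_{ji}=Y_{ij}$ and $f_{ji}(x,x',\rho)=f_{ij}(x',x,\rho)$. Derivatives in the two labels are $\partial_1$ and $\partial_2$. The adjacency matrix is $A_{ij}=1\{Y_{ij}\ne0\}$, with zero diagonal. The parameter $(x,\theta_{-i})$ is $\theta$ with $\eta_i$ replaced by $x$. The \emph{oracle log likelihood ratio} of node $i$, its score and its information are
\[
\Lambda_i(x)=\sum_{j\ne i}\log\frac{p_{ij}(Y_{ij};x,\theta^*_{-i})}{p_{ij}(Y_{ij};\theta^*)},\qquad
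s_i=\nabla\Lambda_i(\eta_i^*),\qquad I_i=\E s_is_i^T.
\]
``With high probability'' (w.h.p.) means with probability $1-O(n^{-2})$. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

\section{Main Result}

\subsection{Consistency in three network models}\label{s:ex}

Let $\kappa:\R\to(0,1)$ be any $C^2$ function whose derivative never vanishes, and let $B,c>0$ be fixed.
\begin{enumerate}
\item[(E)] \emph{Exponential model with interaction effect.} Here $\mathcal S=\{0,1\}^2$, $\eta_i=(\alpha_i,\beta_i)\in[-B,B]^2$ and $\rho\in[-B,B]$. The kernel is proportional to $\exp\{(\alpha_i+\beta_j)y_1+(\alpha_j+\beta_i)y_2+\rho y_1y_2\}$, normalized over the four values of $y$. Assume $|\alpha_i^*|,|\beta_i^*|\le B-c$.
\item[(I)] \emph{Inner product model.} Here $\mathcal S=\{0,1\}$ and $f=\kappa(\eta_i^T\eta_j)$, with labels in a ball or a sphere centred at $0$. Assume that the eigenvalues of $n^{-1}\sum_i\eta_i^*\eta_i^{*T}$ are at least $c$.
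\item[(D)] \emph{Distance model.} Here $\mathcal S=\{0,1\}$ and $f=\kappa(|\eta_i-\eta_j|^2)$, with $|\eta_i|\le B$. Assume that $|\eta_i^*|\le B-c$ and that the eigenvalues of the empirical covariance of the true labels are at least $c$.
\end{enumerate}

\begin{theorem}\label{t:ex}
Models (E), (I) and (D) satisfy Assumption \ref{a:1} for large $n$, and (I) also satisfies Assumption \ref{a:2}. In all three models, $D/\log n\to\infty$ implies $\|\hat\theta-\theta^*\|_\infty=O_p(\sqrt{\log n/D})$.
\end{theorem}

For (E) with $\mu=1$ this gives $\sqrt{\log n/n}$, where \citet{LWX} had $n^{-1/8}\sqrt{\log n}$. See \citet{YLZ} for a likelihood theory tailored to that model. Theorem \ref{t:ex} is an instance of the next result.

\subsection{A general result on uniform consistency}\label{s:gen}

\begin{assumption}\label{a:1}
There are constants $c_0,C_0>0$ and a modulus of continuity $\omega$, independent of $n$, such that the following hold.
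\begin{enumerate}
\item On $\K^2\times\K_0$ we have $f_{ij}(y;\cdot)\ge c_0$ for $y\neq 0$, and $p_{ij}(0;\cdot)\ge c_0$.
\item Each $f_{ij}$ is $C^2$ near $\K^2\times\K_0$. On that set its derivatives of order $0,1,2$ are bounded by $C_0$ and have modulus of continuity $\omega$.
\item If $\theta,\tth\in\Theta$ and $\|\tth-\theta^*\|\le c_0\sqrt n$, then $\theta$ has a version $\theta'$ with
\[
\sum_{i<j}|f_{ij}(\theta)-f_{ij}(\tth)|^2\ge c_0n\|\theta'-\tth\|^2.
\]
\item For $i\ge1$, $x\in\B_i'$ and $x'=\eta_i^*$,
\[
\sum_{j\ne i}|f_{ij}(x,\eta_j^*,\rho^*)-f_{ij}(x',\eta_j^*,\rho^*)|^2\ge c_0n|x-x'|^2.
\]
\item For $i\ge0$, the set $\B_i$ contains all points of $\B_i'$ within distance $c_0$ of $\eta_i^*$. Moreover, if the restriction of a $C^1$ function $g$ to $\B_i'$ has a local maximum at $x$, then
\begin{equation}\label{reach}
\nabla g(x)\cdot(x'-x)\le C_0|\nabla g(x)|\,|x'-x|^2\qquad\text{for all }x'\in\B_i'.
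\end{equation}
\end{enumerate}
\end{assumption}

Items 3 and 4 follow from items 3 and 5 in the assumption of \citet{LWX}, read in the normalization that their proofs use. (As printed, the first lacks a factor $n$ and the second lacks a square.) Items 1 and 2 slightly strengthen their regularity conditions: we require all second derivatives to be continuous on a convex set, and $p_{ij}(0;\cdot)$ to be bounded below. Item 5 is an additional condition. Its first part is empty when $\Theta'=\Theta$. Inequality \eqref{reach} is a positive reach condition \citep{Fed}. It holds for convex sets, fixed finite sets, fixed compact $C^2$ submanifolds, and products of these.

\begin{theorem}\label{t:rate}
Under Assumption \ref{a:1} there are constants $a_0,C$ such that, if $D\ge a_0\log n$, then w.h.p.
\[
\frac1n\|\hat\theta-\theta^*\|^2\le\frac CD,\qquad
\|\hat\theta-\theta^*\|_\infty\le C\sqrt{\frac{\log n}{D}}.
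\]
If in addition $\mu$ is known, then w.h.p.\ all MLEs are equivalent.
\end{theorem}

Under Assumption \ref{a:1}, this answers the question of \citet{LWX} positively, with the first power of $\log n$. They align the true parameter to the estimator, and we do the reverse. Under their identification conditions the bound holds in both senses; see Section \ref{p:rate}.

Without item 5 we prove less, but still much more than was known.

\begin{proposition}\label{t:any}
Assume items 1--4 of Assumption \ref{a:1}, $\Theta'=\Theta$ and $D\ge a_0\log n$. Then w.h.p.\ $\|\hat\theta-\theta^*\|_\infty\le C^{\log n/\log D}\sqrt{\log n/D}$.
\end{proposition}

So for arbitrary compact label spaces the rate is $\sqrt{\log n/D}$ when $D\ge n^\eps$, and uniform consistency holds when $D\ge\exp(C\sqrt{\log n})$.

We derive Theorem \ref{t:rate} from an oracle property. Under the following condition, this property holds at every logarithmic degree.

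\begin{assumption}\label{a:2}
$\Theta'=\Theta$, and item 4 of Assumption \ref{a:1} holds for all $x,x'\in\B_i$.
\end{assumption}

\begin{theorem}\label{t:oracle}
Let Assumption \ref{a:1} hold. Suppose either that $D\ge a_0\log n$, or that Assumption \ref{a:2} holds and $D\ge a\log n$ for some fixed $a>0$. Then w.h.p.\ $\hat\theta\in\Theta$, $\|\hat\theta-\theta^*\|^2\le Cn/D$, and for all $i\ge1$ and $x\in\B_i$,
\[
\Lambda_i(\hat\eta_i)\ge\Lambda_i(x)-C\Big(\sqrt D+\frac{\log n}{\log\log n}\Big)|x-\hat\eta_i|.
\]
\end{theorem}

The factor in parentheses is $o(\sqrt{D\log n})$, and $\sqrt{D\log n}$ is the scale of the largest score. This is why the theorem gives exact constants.

\subsection{The exact constant and its optimality}\label{s:const}

We say that the labels are \emph{interior} if $\B_i$ contains the ball of radius $c_0$ about $\eta_i^*$ for all $i\ge1$. Then the eigenvalues of $I_i$ lie in $[cD,CD]$, by items 1, 2 and 4. Let $\sigma_i^2$ be the largest eigenvalue of $I_i^{-1}$, and define $R_n>0$ by
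\begin{equation}\label{Rn}
\sum_{i=1}^n\exp\Big(-\frac{R_n^2}{2\sigma_i^2}\Big)=1.
\end{equation}
Thus $R_n$ has order $\sqrt{\log n/D}$, and $R_n=\sigma\sqrt{2\log n}$ if all $\sigma_i$ equal $\sigma$.

\begin{theorem}\label{t:const}
Suppose that Assumption \ref{a:1} holds, the labels are interior and $D/\log n\to\infty$. Then
\[
\max_{i\ge1}|\hat\eta_i-\eta_i^*-I_i^{-1}s_i|=o_p(R_n),\qquad
\frac{\|\hat\theta-\theta^*\|_\infty}{R_n}\xrightarrow{p}1.
\]
\end{theorem}

The lower bound holds for every $D$. It allows the estimate to be moved by whichever symmetry suits it best.

\begin{theorem}\label{t:lower}
Suppose that items 1, 2 and 4 of Assumption \ref{a:1} hold and the labels are interior. For each $\eps\in(0,1/2)$ there is $r_\eps>0$ with the following property. Put $R=\min(R_n,r_\eps)$ and $\mathcal N=\{\theta\in\Theta:\|\theta-\theta^*\|_\infty\le R\}$. Then every sequence of estimators $\check\theta$ satisfies
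\[
\inf_{\theta\in\mathcal N}\P_\theta\big(\|\theta'-\theta\|_\infty\le(1-2\eps)R\text{ for some version $\theta'$ of }\check\theta\big)\to0.
\]
\end{theorem}

If $D/\log n\to\infty$, the error of the MLE is $(1+o_p(1))R_n$ uniformly over $\mathcal N$ (Section \ref{p:lower}). So the MLE is locally minimax, constant included. If $D=O(\log n)$, then $R$ is bounded away from zero, and no estimator has a uniform error that vanishes uniformly over $\mathcal N$.

\subsection{The uniform error at logarithmic degree}\label{s:crit}

Let all kernels equal a fixed $f$ that is symmetric in the two labels. Let $\B_i=\B$ for $i\ge1$, with $\B$ and $\rho^*$ fixed, and let $\eta_1^*,\eta_2^*,\dots$ be independent draws from a law $\nu$ on $\B$. Put $f_x(y,z)=f(y;x,z,\rho^*)$. Write $\int$ for summation over $y\ne0$ and integration over $z$ with respect to $\nu$. For an integrable function $g(y,z)\ge0$ define
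\[
\I(g,x)=\int\Big(g\log\frac g{f_x}-g+f_x\Big),\qquad H(g,x)=\int(g\log f_x-f_x).
\]
Here $g$ stands for the observed connection profile of a node. The cost of seeing $g$ at a node with label $x$ is $\I(g,x)$, and $H(g,\cdot)$ is the resulting log likelihood. Let
\[
\mathcal R(a)=\sup\Big\{|x'-x|:\ x\in\operatorname{supp}\nu,\ \ \I(g,x)\le\frac1a,\ \ x'\in\arg\max_{\B}H(g,\cdot)\Big\},
\]
where the supremum is over triples $(x,x',g)$. The function $\mathcal R$ is nonincreasing.

\begin{theorem}\label{t:crit}
In this setting, suppose that Assumptions \ref{a:1} and \ref{a:2} hold almost surely for all large $n$, and that $D/\log n\to a\in(0,\infty)$. Then
\[
\mathcal R(a+)-o_p(1)\le\|\hat\theta-\theta^*\|_\infty\le\mathcal R(a)+o_p(1).
\]
In particular, $\|\hat\theta-\theta^*\|_\infty\xrightarrow{p}\mathcal R(a)$ for all but countably many $a$.
\end{theorem}

For example, take $f=\eta_i\eta_j$ on $\B=[1/2,2]$, with all true labels equal to $1$. Then $\mathcal R(a)=\min(u,1)$, where $u>0$ solves $(1+u)\log(1+u)-u=1/a$. For finite $\B$, the degree above which $\mathcal R$ vanishes is the Chernoff--Hellinger threshold of \citet{AS}. Theorem \ref{t:crit} is thus a continuous counterpart of that threshold.

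\section{Conclusion}

Under Assumption \ref{a:1}, continuous labels are estimated uniformly under the same degree condition as in \citet{BC}. To first order, fitting all the labels together costs nothing compared with fitting each one when the others are known.

We leave two questions open. The first is whether item 5 can be dropped at polylogarithmic degree; Proposition \ref{t:any} stops at $\exp(C\sqrt{\log n})$. The second is the minimax uniform error when $D\sim a\log n$. Theorem \ref{t:crit} gives the error of the MLE there, but we do not claim that it is optimal. We have not addressed the computation of the MLE.

\section{Proof}\label{s:proof}

\subsection{Proof of Theorem \ref{t:oracle}}

The aim is to show that the average error over the neighbours of each node is small. Put
\[
M_i(\Delta)=\frac1D\sum_{j=1}^nA_{ij}|\Delta_j|+\frac{\|\Delta\|}{\sqrt n},\qquad M=\max_{i\ge1}M_i,\qquad
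\delta_n=\frac1{\sqrt D}+\frac{\log n}{D\log\log n}.
\]
We turn on the noise in $n$ small steps and show that $M\le C\delta_n$ persists at the global maximizer.

Assume $D\ge a\log n$, with $a=1$ in the first case of the theorem. Enlarge $\omega$ so that it is concave and increasing with $\omega(u)\ge\sqrt u$. We use a small constant $r>0$. Until $r$ is fixed, $c$ and $C$ do not depend on $r$, while $c_r$ and $C_r$ may. We always take $n$ large.

Define vectors indexed by $y\ne0$:
\[
\xi_{ij}=\big(1\{Y_{ij}=y\}\big)_y-\mu f_{ij}(\theta^*),\qquad
\psi_{ij}=\Big(\log\frac{f_{ij}(y;\cdot)}{p_{ij}(0;\cdot)}\Big)_y .
\]
Then $|\xi_{ij}|\le A_{ij}+C\mu$. The derivatives of $\psi_{ij}$ of order at most two are bounded and have modulus $C\omega$. Let
\[
Z_i(x,\rho)=\sum_{j\ne i}\xi_{ij}\cdot\psi_{ij}(x,\eta_j^*,\rho),\qquad
S=\{i:\|Z_i\|_{C^2(\K\times\K_0)}>rD\}.
\]
Nodes in $S$ are \emph{bad} and the others are \emph{good}. Note that $s_i=\partial_xZ_i(\eta_i^*,\rho^*)$.

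\begin{lemma}\label{l:event}
For each fixed $r$, the following hold w.h.p.
\begin{enumerate}
\item[(a)] $\max_i\sum_jA_{ij}\le CD$ and $\|A-\E A\|_{\rm op}\le C\sqrt D$.
\item[(b)] $\sum_i|\nabla Z_i(\eta_i^*,\rho^*)|^2\le CnD$ and $\max_i|s_i|\le C\sqrt{D\log n}$.
\item[(c)] For all $x_i,x_i'\in\K$, $\rho\in\K_0$ and $v_i\in\R^d$,
\[
\Big|\sum_{i<j}v_i^T\big[\xi_{ij}\cdot\partial_1\partial_2\psi_{ij}(x_i,x_j',\rho)\big]v_j\Big|\le rD\sum_i|v_i|^2.
\]
\item[(d)] $S=\emptyset$ if $D\ge a_1\log n$. In any case $|S|\le n^{1-\gamma}$, and every ball of radius $l_0=\lfloor\gamma\log n/\log D\rfloor$ in the graph $A$ contains fewer than $K$ bad nodes. The positive constants $a_1,\gamma,K$ depend on $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
The degree bound and the bound on $s_i$ follow from Bernstein's inequality. We also use the following consequence of \citet[Corollary 3.12 and Remark 3.13]{BvH}. If an $n\times n$ matrix has independent centred entries, bounded by $C$ and with variances at most $C\mu$, then its operator norm is at most $C'(\sqrt D+\sqrt{\log n})$ with probability at least $1-n^{-3}$. Applied to the two triangular parts of $A-\E A$, this completes (a). Each coordinate of $\nabla Z_i(\eta_i^*,\rho^*)$ is the $i$th row sum of a sum of two such triangular matrices, which completes (b).

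For (c), round $x_i,x_j',\rho$ to nets of mesh $\eps$. By (a), the sum changes by at most $C\omega(\eps)D\sum|v_i|^2$. Choose $\eps$ so that $C\omega(\eps)\le r/2$. Now group the terms by the rounded values. This gives at most $C_r$ bilinear forms, whose matrices come from a fixed list of $C_r$ triangular matrices of the above type. Their total is at most $C_r\sqrt D\sum|v_i|^2\le\frac r2D\sum|v_i|^2$.

For (d), let $Z_i^J$ be the part of $Z_i$ with $j$ in a given set $J$. Node $i$ has degree at most $CD$ with probability at least $1-e^{-D}$. Rounding to a net and applying Bernstein's inequality at its points therefore gives
\begin{equation}\label{half}
\P(\|Z_i^J\|_{C^2}>rD/2)\le C_re^{-c_rD}\le n^{-4\gamma}
\end{equation}
for some $\gamma\in(0,1/2)$. The first claim follows by a union bound.

Let $K=\lceil2/\gamma\rceil$ and mark $K$ distinct nodes. Removing at most $2K$ terms from $Z_i$ changes its norm by less than $rD/2$. After we remove the terms that join two marked nodes, the $K$ sums are independent. By \eqref{half}, all marked nodes are bad with probability at most $n^{-4\gamma K}$. Markov's inequality for $\binom{|S|}K$ gives $\P(|S|>n^{1-\gamma})\le C_rn^{-3\gamma K}$.

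If a ball of radius $l_0$ contains $K$ bad nodes, join them to its centre in a breadth first tree. This yields a tree with $e\le Kl_0$ edges and degrees at most $K+1$. There are at most $4^en^{e+1}$ trees with $e$ edges, and at most $2^{e+1}$ ways to mark each. Remove the tree edges from the marked sums as well. The remaining sums are independent of each other and of the tree edges. Hence the probability that such a tree exists is at most
\[
\sum_{e\le Kl_0}2n(8n)^e(C\mu)^en^{-4\gamma K}\le n^{1-3\gamma K+o(1)}=O(n^{-2}).\qedhere
\]
\end{proof}

We work on the event of Lemma \ref{l:event} and the event on which $\bar\mu$ is accurate. Once $r$ is fixed for $a=1$, we set $a_0=\max(1,a_1)$. In both cases of the theorem, then,
\begin{equation}\label{alt}
\text{either }S=\emptyset,\quad\text{or Assumption \ref{a:2} holds and }D\le a_1\log n.
\end{equation}
In particular $|S|\le n/D$.

Let $\KL(\tth,\theta)$ be the Kullback--Leibler divergence between the laws of the network. It dominates the sum of the squared Hellinger distances of the pairs, so
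\begin{equation}\label{KL}
\KL(\tth,\theta)\ge c\mu\sum_{i<j}|f_{ij}(\theta)-f_{ij}(\tth)|^2.
\end{equation}
For $t\in[0,1]$ and $0\le k\le n$ define
\[
L_{t,k}(\theta)=-\KL(\theta^*,\theta)+\sum_{i<j}w_{ij}\,\xi_{ij}\cdot\psi_{ij}(\theta),\qquad w_{ij}=t\,1\{k\notin\{i,j\}\}.
\]
Thus $t$ is the noise level, and the noise of node $k$ is left out. For $k=0$ nothing is left out. We call $\ell$ and the $L_{t,k}$ \emph{objectives}. They are constant on equivalence classes. An \emph{aligned maximizer} of an objective is an aligned version of a maximizer over $\Theta$.

Call a function $h$ \emph{negligible} if $|\nabla_ih|\le CD/\sqrt n$ for $i\ge1$ and $|\nabla_0h|\le CD\sqrt n$. Such a function is $CD$-Lipschitz for $\|\cdot\|$. By Lemma \ref{l:event}(a), $L_{t+1/n,k}-L_{t,k}$ is negligible. So is $\ell-L_{1,0}$: it is constant if $\mu$ is known, and using $\bar\mu$ changes the gradient of each term by $O(|\bar\mu-\mu|)$.

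For $L=L_{t,k}$, the second derivatives of the $(i,j)$ term are $O(A_{ij}+\mu)$. Hence
\begin{equation}\label{cross}
\big|L(x,\theta_{-i})-L(x',\theta_{-i})-L(x,\tth_{-i})+L(x',\tth_{-i})\big|\le CD|x-x'|\,M_i(\theta-\tth).
\end{equation}

Call $\tth\in\Theta$ \emph{regular} if $M(\tth-\theta^*)\le r$ and $|\teta_i-\eta_i^*|\le\sqrt r$ for all good $i$. The next lemma is the stability inequality. Only its base point has to be near the truth.

\begin{lemma}\label{l:exp}
Let $L=L_{t,k}$ and let $\tth$ be regular. For every $\theta\in\Theta'$, with $\Delta=\theta-\tth$,
\begin{align*}
L(\theta)-L(\tth)\le{}&\nabla L(\tth)\cdot\Delta-\KL(\tth,\theta)\\
&+C\omega(r)D\|\Delta\|^2+CD\sum_{i\in S}(|\Delta_i|^2+|\Delta_0|^2).
\end{align*}
If $\tth$ maximizes $L$ over $\Theta$, the inequality also holds without the gradient term.
\end{lemma}

\begin{proof}
Up to a constant, $L=-\KL(\tth,\cdot)+G$, where
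\[
G(\theta)=\sum_{i<j}\zeta_{ij}\cdot\psi_{ij}(\theta),\qquad
\zeta_{ij}=w_{ij}\xi_{ij}+\mu\big(f_{ij}(\theta^*)-f_{ij}(\tth)\big).
\]
In particular $\nabla G(\tth)=\nabla L(\tth)$. Put $u_j=|\teta_j-\eta_j^*|$ and $G_i(x,\rho)=\sum_{j\ne i}\zeta_{ij}\cdot\psi_{ij}(x,\teta_j,\rho)$. We always have $\|G_i\|_{C^2}\le CD$. For good $i$, the inequality $\omega(u)\le\omega(r)(1+u/r)$ and regularity give
\[
\|G_i\|_{C^2}\le rD+C+C\sum_j(A_{ij}+\mu)\omega(u_j)+C\mu\sum_j(u_i+u_j+u_0)\le C\omega(r)D.
\]
We have the identity
\begin{align*}
G(\theta)-G(\tth)={}&\sum_i\big[G_i(\eta_i,\rho)-G_i(\teta_i,\rho)\big]+\frac12\sum_i\big[G_i(\teta_i,\rho)-G_i(\teta_i,\tilde\rho)\big]\\
&+\int_0^1\!\!\int_0^1\sum_{i<j}\Delta_i^T\big[\zeta_{ij}\cdot\partial_1\partial_2\psi_{ij}(\teta_i+s\Delta_i,\teta_j+s'\Delta_j,\rho)\big]\Delta_j\,ds\,ds'.
\end{align*}
By Taylor's formula, the first line differs from $\nabla G(\tth)\cdot\Delta$ by at most
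\begin{equation}\label{rem}
C\sum_i\|G_i\|_{C^2}(|\Delta_i|^2+|\Delta_0|^2),
\end{equation}
which has the required form. In the second line, the part with $w_{ij}\xi_{ij}$ is at most $rD\|\Delta\|^2$, by Lemma \ref{l:event}(c) with $v_i=\Delta_i1\{i\ne k\}$. By the Cauchy--Schwarz inequality, the other part is at most
\[
C\mu\sum_{i,j}(u_i+u_j+u_0)|\Delta_i||\Delta_j|\le C\mu\sqrt n\,\|\tth-\theta^*\|\,\|\Delta\|^2\le CrD\|\Delta\|^2.
\]
This proves the first claim.

Now let $\tth$ be a maximizer. By \eqref{alt}, regularity and item 5, the sets $\B_i$ and $\B_i'$ agree near $\teta_i$ for every $i\ge0$. So \eqref{reach} applies to $L$ in each coordinate. Since $|\nabla_iL(\tth)|\le C\|G_i\|_{C^2}$ for $i\geq1$ and $|\nabla_0L(\tth)|\le C\sum_i\|G_i\|_{C^2}$, the gradient term is also bounded by \eqref{rem}.
\end{proof}

\begin{lemma}\label{l:loc}
Let $\theta$ be an aligned maximizer of an objective $L$. Then $\|\theta-\theta^*\|^2\le Cn/D$. If $M(\theta-\theta^*)\le r$, then $\theta$ lies in $\Theta$ and is regular.
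\end{lemma}

\begin{proof}
Write $L=L_{t,k}+h$ with $h$ negligible, and put $\Delta=\theta-\theta^*$. Lemma \ref{l:event}(b) gives $\nabla L_{t,k}(\theta^*)\cdot\Delta\le C\sqrt{nD}\|\Delta\|$, since leaving out node $k$ changes each other row sum by $O(1)$. Apply Lemma \ref{l:exp} at $\tth=\theta^*$, together with \eqref{KL} and item 3. For small $r$,
\[
0\le L(\theta)-L(\theta^*)\le C\sqrt{nD}\|\Delta\|-cD\|\Delta\|^2+CD|S|.
\]
As $|S|\le n/D$, the first claim follows.

Let $i$ be good, $x\in\B_i'$ and $u=|x-\eta_i^*|$. For any $\vartheta\in\Theta'$ with $M(\vartheta-\theta^*)\le r$, inequalities \eqref{KL} and \eqref{cross} and item 4 give
\[
L(x,\vartheta_{-i})-L(\eta_i^*,\vartheta_{-i})\le-cDu^2+CrDu.
\]
For small $r$ this is negative when $u>\sqrt r$. Starting from $\theta$, reset to its true value, one at a time, each good label whose error exceeds $\sqrt r$. A reset does not increase $M$, and it strictly increases $L$. The final point is in $\Theta$, by \eqref{alt} and item 5. Since $L(\theta)=\max_\Theta L$, no reset can have taken place.
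\end{proof}

The next lemma describes how errors spread along edges.

\begin{lemma}\label{l:pow}
Let $P=A/D$ and $m=\lceil\log n/\log D\rceil$. For $v\in\R^n$ and $l\ge1$,
\begin{equation}\label{pow}
\|P^lv\|_\infty\le C^l(D^{-l/2}+n^{-1/2})|v|.
\end{equation}
If nonnegative vectors $z,b$ satisfy $z\le C(b+Pz)$ entrywise, then, with a larger $C$,
\begin{equation}\label{iter}
z\le\sum_{l=0}^{m-1}C^{l+1}P^lb+C^mn^{-1/2}|z|\,\one .
\end{equation}
\end{lemma}

\begin{proof}
With $\bar P=P-\E P$ we have $P^l=\bar P^l+\sum_{s=0}^{l-1}P^s(\E P)\bar P^{l-1-s}$. Now use $\|\bar P\|_{\rm op}\le C/\sqrt D$, $\|Pv\|_\infty\le C\|v\|_\infty$ and $\|(\E P)v\|_\infty\le C|v|/\sqrt n$. This gives \eqref{pow}. For \eqref{iter}, iterate the hypothesis $m$ times and use \eqref{pow} with $D^m\ge n$.
\end{proof}

To pass between versions, let $\operatorname{err}_i(\theta)=(n^{-1}\sum_{j\ne i}|f_{ij}(\theta)-f_{ij}(\theta^*)|^2)^{1/2}$, which is the same for all versions. For $\theta\in\Theta'$, items 2 and 4 give
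\begin{equation}\label{transfer}
\begin{aligned}
|\eta_i-\eta_i^*|&\le C\operatorname{err}_i(\theta)+Cn^{-1/2}\|\theta-\theta^*\|,\\
\operatorname{err}_i(\theta)&\le C|\eta_i-\eta_i^*|+Cn^{-1/2}\|\theta-\theta^*\|.
\end{aligned}
\end{equation}

\begin{lemma}\label{l:comp}
Let $\tth$ be an aligned maximizer of $L=L_{t,k}$ with $M(\tth-\theta^*)\le r$. Let $\theta$ be an aligned maximizer of an objective $L'=L_{t,k'}+h$, where $h$ is negligible. Then for all $i\geq1$,
\[
M_i(\theta-\theta^*)\le CM_i(\tth-\theta^*)+C_rD^{-1/2}.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{l:loc}, $\tth$ is a regular maximizer of $L$ in $\Theta$. The point $\theta$ is equivalent to a point of $\Theta$, so item 3 provides a version $\theta'$ of $\theta$ adapted to $\tth$. Put $\Delta=\theta'-\tth$. For small $r$, Lemma \ref{l:exp} and \eqref{KL} give
\begin{equation}\label{growth}
L(\theta')-L(\tth)\le-cD\|\Delta\|^2+CD|S|.
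\end{equation}
On the other hand, $L'(\theta')\ge L'(\tth)$, and $|L_{t,k}-L_{t,k'}|\le CD$ everywhere. So the left side of \eqref{growth} is at least $-CD(1+\|\Delta\|)$, and
\begin{equation}\label{close}
\|\Delta\|^2\le C(1+|S|).
\end{equation}
We claim that
\begin{equation}\label{claim}
M(\Delta)\le C_rD^{-1/2}.
\end{equation}
This implies the lemma. Indeed, $\theta$ and $\theta'$ are both within $C\sqrt{n/D}$ of $\theta^*$, by Lemma \ref{l:loc} and \eqref{close}. Then \eqref{transfer} gives $|\eta_j-\eta_j^*|\le C|\eta_j'-\eta_j^*|+CD^{-1/2}$ for all $j$, and we sum over the neighbours of $i$.

If $S=\emptyset$, then \eqref{claim} follows from \eqref{close}, the degree bound and the Cauchy--Schwarz inequality.

Otherwise the second case of \eqref{alt} holds, so $\theta'\in\Theta$. Put $U=(S\cup\{k,k'\})\setminus\{0\}$ and $v=(|\Delta_j|)_{j=1}^n$, and fix a node $j\notin U$. By Assumption \ref{a:2} and the bound on the mixed derivatives,
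\[
\Big(\sum_{i\ne j}|f_{ji}(\eta_j',\teta_i,\tilde\rho)-f_{ji}(\tth)|^2\Big)^{1/2}\ge(\sqrt{c_0}-Cr)\sqrt n\,v_j.
\]
Lemma \ref{l:exp} and \eqref{KL} then give $L(\eta_j',\tth_{-j})-L(\tth)\le-cDv_j^2$. Also, $|\nabla_j(L'-L)|\le CD((P\one_U)_j+n^{-1/2})$, where $\one_U$ is the indicator vector of $U$. By the optimality of $\theta'$ and \eqref{cross},
\[
0\le L'(\theta')-L'(\teta_j,\theta'_{-j})\le-cDv_j^2+CDv_j\big(M_j(\Delta)+(P\one_U)_j+n^{-1/2}\big).
\]
For $j\in U$ we use $v_j\le C$. In view of \eqref{close} and $|S|\le n^{1-\gamma}$, the vector $z=v+\one_U$ satisfies
\[
z\le C(\one_U+n^{-\gamma/2}\one+Pz),\qquad n^{-1/2}|z|\le Cn^{-\gamma/2}.
\]
Multiply \eqref{iter} by $P$. Since $C^m=n^{o(1)}$, we get
\[
M(\Delta)\le\sum_{l=1}^mC^l\|P^l\one_U\|_\infty+n^{-\gamma/2+o(1)}.
\]
For $l\le l_0$, the entry $(P^l\one_U)_i$ involves only the nodes of $U$ within distance $l_0$ of $i$, and there are at most $K+2$ of them. So \eqref{pow} gives $\|P^l\one_U\|_\infty\le C_rC^lD^{-l/2}$. For $l_0<l\le m$,
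\[
\|P^l\one_U\|_\infty\le C^{l-l_0}\|P^{l_0}\one_U\|_\infty\le n^{-\gamma/2+o(1)}.
\]
Hence $M(\Delta)\le C_rD^{-1/2}+n^{-\gamma/2+o(1)}$. This proves \eqref{claim}, because $D\le a_1\log n$.
\end{proof}

Now fix $r$ small enough for the lemmas above, and let $C$ depend on it.

\begin{lemma}\label{l:key}
W.h.p., $M(\hat\theta-\theta^*)\le C\delta_n$.
\end{lemma}

\begin{proof}
For $t\in\{0,1/n,\dots,1\}$ and $0\le k\le n$, choose an aligned maximizer $\theta^{t,k}$ of $L_{t,k}$ by a rule that depends only on the function $L_{t,k}$. For $k\ge1$ it is independent of $(Y_{kj})_j$.

Condition on the data outside row $k$, and suppose that $\|\theta^{t,k}-\theta^*\|^2\le Cn/D$. Then $\sum_jA_{kj}|\eta_j^{t,k}-\eta_j^*|$ is a sum of bounded independent terms, with mean at most $C\sqrt D$ and variance at most $C$. By Bennett's inequality it exceeds its mean by $s$ with probability at most $(C/s)^{cs}$. For $s=C'\log n/\log\log n$ this is at most $n^{-4}$. By Lemma \ref{l:loc} and a union bound, w.h.p.
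\begin{equation}\label{loo}
M_k(\theta^{t,k}-\theta^*)\le C\delta_n\qquad\text{for all $t$ and all }k\ge1.
\end{equation}
Apply Lemma \ref{l:comp} with $L=L_{t,k}$, $L'=L_{t,0}$ and $i=k$, and use \eqref{loo}. This gives a constant $C_1$ such that, for every $t$,
\begin{equation}\label{step1}
\max_{k\ge1}M(\theta^{t,k}-\theta^*)\le r\quad\Longrightarrow\quad M(\theta^{t,0}-\theta^*)\le C_1\delta_n.
\end{equation}
Next apply Lemma \ref{l:comp} with $L=L_{t,0}$ and $L'=L_{t+1/n,k}$. Since $\delta_n\to0$, for large $n$ and every $t<1$,
\begin{equation}\label{step2}
M(\theta^{t,0}-\theta^*)\le C_1\delta_n\quad\Longrightarrow\quad\max_{k\ge1}M(\theta^{t+1/n,k}-\theta^*)\le r.
\end{equation}
At $t=0$ the objective is $-\KL(\theta^*,\cdot)$, so $\theta^{0,0}=\theta^*$. Alternating \eqref{step2} and \eqref{step1} gives $M(\theta^{1,0}-\theta^*)\le C_1\delta_n$. The constant does not grow, because \eqref{step1} restores it at each step. A last application of Lemma \ref{l:comp}, with $L=L_{1,0}$ and $L'=\ell$, completes the proof.
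\end{proof}

By Lemmas \ref{l:loc} and \ref{l:key}, $\hat\theta\in\Theta$ and $\|\hat\theta-\theta^*\|^2\le Cn/D$. Hence $\ell(\hat\theta)\ge\ell(x,\hat\theta_{-i})$ for $x\in\B_i$. Since $\ell-L_{1,0}$ is negligible, \eqref{cross} gives
\begin{equation}\label{orc}
\Lambda_i(\hat\eta_i)\ge\Lambda_i(x)-CD\big(M_i(\hat\theta-\theta^*)+n^{-1/2}\big)|x-\hat\eta_i|.
\end{equation}
Theorem \ref{t:oracle} now follows from Lemma \ref{l:key}. \qed

\subsection{Proof of Theorem \ref{t:rate} and Proposition \ref{t:any}}\label{p:rate}

Here $S=\emptyset$. We have
\begin{equation}\label{Lam}
\Lambda_i(x)=-\KL\big(\theta^*,(x,\theta^*_{-i})\big)+Z_i(x,\rho^*)-Z_i(\eta_i^*,\rho^*).
\end{equation}
Put $u_i=|\hat\eta_i-\eta_i^*|$ for $i\ge1$. By \eqref{KL}, item 4 and $\|Z_i\|_{C^2}\le rD$, we get $\Lambda_i(\hat\eta_i)\le|s_i|u_i-cDu_i^2$, provided $r$ was chosen small. Then \eqref{orc} with $x=\eta_i^*$ and Lemma \ref{l:event}(b) give
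\begin{equation}\label{ui}
u_i\le C\big(\sqrt{\log n/D}+M_i(\hat\theta-\theta^*)\big).
\end{equation}
The bounds of Theorem \ref{t:rate} follow from Lemmas \ref{l:loc} and \ref{l:key}. If $\mu$ is known, apply \eqref{growth} with $L=L_{1,0}$ and $\tth=\theta^{1,0}$. It shows that every MLE is equivalent to $\theta^{1,0}$.

For Proposition \ref{t:any}, note that item 5 was not used for the first claims of Lemmas \ref{l:exp} and \ref{l:loc}. When $\Theta'=\Theta$, it is not needed for \eqref{orc} and \eqref{ui} either. Thus $u\le C(\sqrt{\log n/D}\,\one+Pu)$ and $|u|\le C\sqrt{n/D}$. Apply \eqref{iter}. \qed

\medskip
We now check the other convention for alignment. In \citet{LWX}, item 3 holds for all pairs of parameters, and item 4 holds at every parameter equivalent to $\theta^*$. Let $\theta$ be an MLE. Item 3, with the two parameters exchanged, gives a version $\theta^\circ$ of $\theta^*$ with $\|\theta-\theta^\circ\|^2\le Cn/D$. By Theorem \ref{t:rate} and \eqref{transfer}, $\operatorname{err}_i(\theta)\le C\sqrt{\log n/D}$. The first line of \eqref{transfer}, with $\theta^\circ$ in place of $\theta^*$, gives $\|\theta-\theta^\circ\|_\infty\le C\sqrt{\log n/D}$.

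\subsection{Proof of Theorem \ref{t:const}}

Put $q_i=\exp(-R_n^2/(2\sigma_i^2))$. The $\sigma_i$ are comparable and $\sum_iq_i=1$. Hence $q_i\le n^{-c}$ and $c\log n\le DR_n^2\le C\log n$. Let $e_i$ be a unit eigenvector of $I_i^{-1}$ with eigenvalue $\sigma_i^2$. Call a set $J$ of nodes \emph{admissible} if
\[
|J|\le\frac{2n}{\log n},\qquad\sum_{i\in J}q_i\ge\frac1{4\log n}.
\]
Any set of $q$-weight at least $1/2$ has an admissible subset: split it into $\lceil\log n\rceil$ parts of nearly equal size and take the heaviest. The next lemma is also used for the lower bound, and it needs only items 1, 2 and 4 and interior labels.

\begin{lemma}\label{l:amb}
Fix $\eps\in(0,1)$ and a sufficiently small $r_\eps>0$. Put
\[
R=\min(R_n,r_\eps),\qquad b=(1-\eps)R,\qquad\lambda=C(R\log n+\sqrt{\log n}).
\]
Let $J$ be admissible, and let $\theta\in\Theta$ satisfy $\|\theta-\theta^*\|_\infty\le R$. For $i\in J$ let $\theta^{[i]}=(\eta_i\pm2be_i,\theta_{-i})$, with arbitrary fixed signs. With $\P_\theta$-probability $1-o(1)$, uniformly in $\theta$ and the signs, at least $n^{c\eps}$ nodes $i\in J$ satisfy $\log(d\P_{\theta^{[i]}}/d\P_\theta)\ge-\lambda$. The constants $c,C$ do not depend on $\eps$.
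\end{lemma}

\begin{proof}
Write the log likelihood ratio as $\sum_jV_{ij}$, with one term for each pair, and take expectations under $\theta$. We have $|V_{ij}|\le CR(A_{ij}+\mu)$, so $v_{ij}=\E V_{ij}^2\le C\mu R^2$. Expanding the identity $\E e^{V_{ij}}=1$ gives $\E V_{ij}=-v_{ij}/2+O(\mu R^3)$. Therefore
\[
\log\E e^{V_{ij}/2}=-v_{ij}/8+O(\mu R^3),\qquad\E V_{ij}e^{V_{ij}/2}=O(\mu R^3).
\]
Moreover $V_{ij}=\pm2be_i^T\nabla_i\log p_{ij}(Y_{ij};\theta^*)+O(R^2(A_{ij}+\mu))$. So $\sum_jv_{ij}=4b^2/\sigma_i^2+O(DR^3)$, and $DR^3\le CR\log n$.

Let $V_i=\sum_{j\notin J}V_{ij}$. By the above, $\E e^{V_i/2}\ge q_i^{1-\eps}e^{-CR\log n}$. Under the product law with density proportional to $e^{V_i/2}$, the variable $V_i$ has mean $O(R\log n)$ and variance $O(\log n)$. So $|V_i|\le\lambda/2$ has probability at least $1/2$ under that law. Undoing the change of measure,
\[
\P_\theta(V_i\ge-\lambda/2)\ge\tfrac12e^{-\lambda/4}\,\E e^{V_i/2}\ge q_i^{1-\eps}e^{-\lambda}.
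\]
Since $q_i\le n^{-c}$ and $J$ is admissible, the sum of these probabilities over $J$ is at least $2n^{c\eps/2}$ when $r_\eps$ is small. The $V_i$, $i\in J$, are independent. By Chebyshev's inequality, at least $n^{c\eps/2}$ of the events occur with probability $1-o(1)$.

The remaining sum $\sum_{j\in J\setminus\{i\}}V_{ij}$ has mean and variance $O(|J|\mu R^2)=O(1)$, and its terms are $O(R)$. By Bernstein's inequality it is at least $-\lambda/2$ for all $i\in J$, with probability $1-o(1)$.
\end{proof}

Now let $D/\log n\to\infty$. Lemma \ref{l:event}(d) applies for every fixed $r$, so $\max_i\|Z_i\|_{C^2}=o_p(D)$. By \eqref{Lam}, for every fixed $C$,
\begin{equation}\label{hess}
\nabla^2\Lambda_i(x)=-I_i+o_p(D)\qquad\text{uniformly in $i$ and }|x-\eta_i^*|\le CR_n.
\end{equation}
By Theorem \ref{t:rate}, w.h.p.\ each $\hat\eta_i$ lies in such a ball and is an interior point of $\B_i$. Theorem \ref{t:oracle} then gives $|\nabla\Lambda_i(\hat\eta_i)|\le CD\delta_n=o(DR_n)$. With \eqref{hess}, this proves the first claim. Since $|\hat\rho-\rho^*|=o_p(R_n)$, it remains to show that $\max_i|I_i^{-1}s_i|/R_n\to1$ in probability.

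For a unit vector $e$, the variable $e^TI_i^{-1}s_i$ is a sum of independent centred terms of size $O(1/D)$, with total variance at most $\sigma_i^2$. Since $R_n\to0$, Bernstein's inequality gives
\[
\sum_i\P\big(e^TI_i^{-1}s_i>(1+\eps)R_n\big)\le\sum_iq_i^{1+\eps}\le n^{-c\eps}.
\]
A union bound over a fixed fine net of unit vectors yields the upper bound.

For the lower bound, apply Lemma \ref{l:amb} at $\theta=\theta^*$, with $R=R_n$ and $\lambda=o(\log n)$. With probability $1-o(1)$, some $i$ has $\Lambda_i(\eta_i^*+2be_i)\ge-\lambda$. By \eqref{hess}, $2be_i^Ts_i\ge2b^2/\sigma_i^2-o_p(\log n)$ for this $i$. Thus $e_i^TI_i^{-1}s_i=\sigma_i^2e_i^Ts_i\ge(1-\eps-o_p(1))R_n$. \qed

\subsection{Proof of Theorem \ref{t:lower}}\label{p:lower}

We first show that a bounded number of labels pins down a version. Let $x\to\eta_i^*$ in item 4 and use the bound on the derivatives. For each $i$ and each unit vector $e$, at least $cn$ nodes $j$ then satisfy $|\partial_1f_{ij}(\theta^*)e|\ge c$. Given a set $T$ of nodes, call $i\notin T$ \emph{anchored} if
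\[
\max_{j\in T}|\partial_1f_{ij}(\theta^*)e|\ge c/2\qquad\text{for all unit vectors }e.
\]
Draw $T$ uniformly at random, with a large constant size. A union bound over a net of unit vectors shows that each $i$ is anchored with probability at least $1/2$. So for some $T$ the anchored nodes have $q$-weight at least $1/2$. Fix this $T$ and an admissible set $J$ of anchored nodes.

Let $\theta'$ and $\theta''$ be equivalent, and both within $2R$ of $\theta^*$ in $\|\cdot\|_\infty$. On the segment between them, $\partial_1f_{ij}=\partial_1f_{ij}(\theta^*)+O(R)$. Integrate the derivative of $f_{ij}$ along this segment and use $f_{ij}(\theta')=f_{ij}(\theta'')$ for $j\in T$. For small $r_\eps$ we obtain
\begin{equation}\label{anchor}
\max_{i\in J}|\eta_i'-\eta_i''|\le C\max_{j\in T\cup\{0\}}|\eta_j'-\eta_j''|.
\end{equation}

Put $b=(1-\eps)R$. For $\tau\in\{\pm1\}^J$, let $\theta^\tau\in\mathcal N$ have labels $\eta_i^*+\tau_ibe_i$ on $J$ and agree with $\theta^*$ elsewhere. Let $\mathcal C(Y)$ be the set of $\tau$ for which some version of $\check\theta$ is within $(1-2\eps)R$ of $\theta^\tau$ in $\|\cdot\|_\infty$. Versions belonging to two different $\tau$ differ by at least $2\eps R$ at some node of $J$. By \eqref{anchor} they differ by at least $c\eps R$ on $T\cup\{0\}$. A volume bound in these boundedly many coordinates gives $|\mathcal C(Y)|\le C_\eps$.

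Let $\tau$ be uniform, with posterior $\pi(\cdot\mid Y)$. Apply Lemma \ref{l:amb} to $\theta^\tau$ and its neighbours in the hypercube. With probability $1-o(1)$,
\[
\pi(\tau\mid Y)\le\pi_n:=e^\lambda n^{-c\eps},
\]
and $\pi_n\to0$ when $r_\eps$ is small. Conditioning on $Y$, we get $\P(\tau\in\mathcal C(Y))\le o(1)+C_\eps\pi_n\to0$. The infimum in the theorem is at most this average. \qed

\medskip
If $R_n\to0$ and Assumption \ref{a:1} holds at $\theta^*$, then it holds at every $\theta\in\mathcal N$ with a smaller $c_0$. This is immediate except for item 4. For $|x-\eta_i|\le c$, that item follows from Taylor's formula and $\sum_j|\partial_1f_{ij}(\theta^*)e|^2\ge c_0n|e|^2$. For $|x-\eta_i|>c$, it follows from item 4 at $\theta^*$ and the triangle inequality. The $\sigma_i$, and hence $R_n$, change by a factor $1+o(1)$. So Theorem \ref{t:const} applies along every sequence of true parameters in $\mathcal N$, which is the uniformity stated in Section \ref{s:const}.

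\subsection{Proof of Theorem \ref{t:crit}}

Since $\hat\rho\to\rho^*$ by Theorem \ref{t:oracle}, only the labels matter. Fix $\eps>0$. Partition $\operatorname{supp}\nu$ into finitely many Borel cells of diameter at most $\eps$, and discard the cells of measure zero. Condition on the labels. Almost surely they all lie in the remaining cells, and a cell $Q$ contains $(1+o(1))n\nu(Q)$ of them. Define the profile of node $i$ by
\[
g_i(y,z)=\frac{|\{j\neq i:\ \eta_j^*\in Q,\ Y_{ij}=y\}|}{D\nu(Q)}\qquad(z\in Q).
\]
By the degree bound, $\int g_i\le C$ w.h.p. Since $\mu\to0$ and $f$ is Lipschitz,
\[
\Lambda_i(x)/D=H(g_i,x)-H(g_i,\eta_i^*)+O(\eps)
\]
uniformly in $i$ and $x$. Theorem \ref{t:oracle} therefore gives, w.h.p.,
\begin{equation}\label{Happrox}
H(g_i,\hat\eta_i)\ge\max_\B H(g_i,\cdot)-C\eps\qquad\text{for all }i.
\end{equation}

Let $g$ be a possible value of $g_i$ with $\int g\le C'$. There are only $n^{o(1)}$ such values, and
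\begin{equation}\label{LD}
\P(g_i=g)=\exp\{-D(\I(g,\eta_i^*)+O(\eps))\},
\end{equation}
where the implied constant depends on $C'$. To see this, replace each $\eta_j^*$, $j\ne i$, by a fixed point of its cell. The probability of any row with at most $C'D$ edges changes by a factor $e^{O(\eps D)}$. The counts in different cells are then independent multinomials, and Stirling's formula gives \eqref{LD}. The same formula holds if a fixed set of $o(n)$ nodes $j$ is omitted from the counts.

\emph{Upper bound.} By \eqref{LD} and a union bound, with probability $1-o(1)$ all $i$ satisfy $\I(g_i,\eta_i^*)\le1/a+C\eps$. By \eqref{Happrox}, the largest label error is then at most $\mathcal R_\eps$, the supremum that defines $\mathcal R(a)$ with the constraints on $\I$ and $H$ both relaxed by $C\eps$.

It remains to show that $\mathcal R_\eps\to\mathcal R(a)$ as $\eps\to0$. Take nearly optimal triples $(x_\eps,x_\eps',g_\eps)$. The bound on $\I$ makes the $g_\eps$ uniformly integrable. So along a subsequence $g_\eps\to g$ weakly in $L^1$, $x_\eps\to x$ and $x_\eps'\to x'$. The functions $H(g_\eps,\cdot)$ are uniformly Lipschitz and converge pointwise to $H(g,\cdot)$, so $x'$ maximizes $H(g,\cdot)$. The functional $\I(\cdot,x)$ is convex and lower semicontinuous on $L^1$, hence weakly lower semicontinuous. Also $\I(g_\eps,x_\eps)-\I(g_\eps,x)\to0$. Thus $\I(g,x)\le1/a$, and $|x'-x|\le\mathcal R(a)$.

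\emph{Lower bound.} Let $a'>a$, and let $(x,x',g)$ satisfy the constraints of $\mathcal R(a')$. For $x''\in\B\setminus\{x'\}$ we have
\[
H(f_{x'},x')-H(f_{x'},x'')=\I(f_{x'},x'')>0,
\]
by Assumption \ref{a:2} and the law of large numbers. Replace $g$ by $(1-s)g+sf_{x'}$ with a small $s>0$. Since $H$ is affine and $\I$ is convex in $g$, the point $x'$ is now the unique maximizer of $H(g,\cdot)$, and $a\I(g,x)<1$.

Let $\bar g$ be obtained by averaging $g$ over the cells and rounding down to integer counts. Then $H(\bar g,\cdot)=H(g,\cdot)+O(\eps)$, and $\I(\bar g,x)\le\I(g,x)+O(\eps)$ by Jensen's inequality. Choose a set $J$ of $\lceil n^{1-\eps}\rceil$ nodes whose labels are within $\eps$ of $x$. The profiles of these nodes, computed from the nodes $j\notin J$ only, are independent. By \eqref{LD}, each equals $\bar g$ with probability at least $n^{-a\I(g,x)-O(\eps)}$. For small $\eps$, some $i\in J$ therefore has this profile with probability $1-o(1)$.

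The probability that some node has more than $2/\eps$ neighbours in $J$ is at most $n(C\mu|J|)^{2/\eps}=o(1)$. So $g_i=\bar g+o(1)$ for the node just found, and \eqref{Happrox} gives $H(g,\hat\eta_i)\ge H(g,x')-O(\eps)$. By compactness and uniqueness of the maximizer, $\hat\eta_i$ is as close to $x'$ as we wish once $\eps$ is small. Hence the uniform error is at least $|x'-x|-o_p(1)$. Take the supremum over the triples and let $a'\downarrow a$. \qed

\subsection{Proof of Theorem \ref{t:ex}}

For $i\ge1$, take $\B_i'=[-3B,3B]^2$ in (E), $\B_i'=\B_i$ in (I), and the ball of radius $3B$ in (D). Take $\B'_0=\B_0$, which is a single point in (I) and (D). Items 1, 2 and 5 are clear. We verify items 3 and 4; the rate then follows from Theorem \ref{t:rate}.

In (E), the map from $(\alpha_i+\beta_j,\alpha_j+\beta_i,\rho)$ to $f$ has a Lipschitz inverse on bounded sets, given by log odds. This proves item 4. For item 3, put $u=\alpha-\tilde\alpha$ and $v=\beta-\tilde\beta$. Replacing $(\alpha,\beta)$ by $(\alpha-s,\beta+s)$ with $|s|\le2B$, we may assume $\sum_iu_i=0$. Then
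\[
\sum_{i\ne j}(u_i+v_j)^2\ge(n-2)(|u|^2+|v|^2),
\]
and item 3 follows.

For the other two models we use \citet[Lemma 5.4]{Tu}. If $X,\tilde X$ are $n\times d$ matrices and $\sigma$ is the least singular value of $\tilde X$, then
\begin{equation}\label{proc}
\|XX^T-\tilde X\tilde X^T\|_F^2\ge2(\sqrt2-1)\,\sigma^2\min_{O^TO=\mathrm{Id}}\|XO-\tilde X\|_F^2.
\end{equation}
Let the rows of $X$ and $\tilde X$ be the labels of $\theta$ and $\tth$, centred in the case of (D). For small $c_0$ we have $\sigma^2\ge cn$. The function $\kappa$ has a Lipschitz inverse on the relevant range.

In (I), the diagonal entries contribute at most $C\|XO-\tilde X\|_F^2$ to the left side of \eqref{proc}, for every orthogonal $O$. They can be absorbed, which gives item 3. Item 4 and Assumption \ref{a:2} follow from $\sum_{j\ne i}((x-x')^T\eta_j^*)^2\ge(cn-C)|x-x'|^2$.

In (D), $XX^T$ is obtained from the matrix of squared distances by centring its rows and columns and multiplying by $-1/2$. This linear map contracts the Frobenius norm. So \eqref{proc} gives item 3, with the version obtained by applying $O$ to the centred labels and moving their mean to that of $\tth$. These labels have norm at most $3B$. Finally, $|x-\eta_j^*|^2-|x'-\eta_j^*|^2$ equals $-2(x-x')^T\eta_j^*$ plus a term that does not depend on $j$. Item 4 thus follows from the covariance condition. \qed

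\end{document}
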